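\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}

\title{A short proof of the $2n$-segment theorem and a linear time algorithm for the LP-relaxation of the Penalized Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear relaxation of the 0--1 Penalized Knapsack Problem (PKP) with $n$ items and non-negative data. Della Croce, Pferschy and Scatamacchia proved that its optimal value, as a function of the penalty paid, is concave and piecewise linear with at most $2n$ segments. Their proof follows the optimal solution through three kinds of events. We replace it by one summation by parts, which gives a formula for the function from which the shape and the count can both be read off. We then show that the bound $2n$ is attained on the half-line $[0,\infty)$, and that the relaxation can be solved with $O(n)$ arithmetic operations and comparisons, in place of the earlier $O(n\log\log n)$.
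\end{abstract}

\section{Introduction}

The 0--1 Penalized Knapsack Problem (PKP) is due to Ceselli and Righini \cite{CR}. It extends the 0--1 Knapsack Problem (KP) by attaching a penalty to every item. A packing earns the profits of its items and pays the largest of their penalties.

The linear relaxation of PKP was analyzed by Della Croce, Pferschy and Scatamacchia \cite{DPS}. Their main structural result, Theorem~1 of \cite{DPS}, concerns the optimal value of the relaxation when the penalty paid is fixed to $\Pi$. It states that this value is a concave piecewise linear function of $\Pi$ with at most $2n$ segments. From it they derive algorithms that solve the relaxation in $O(n\log n)$ and $O(n\log\log n)$ time. Concavity and piecewise linearity hold for any linear maximization problem with a parametric right-hand side, so the specific content of the theorem is the bound $2n$. The only proof of this bound known to us is theirs. It decreases $\Pi$, computes the slope from the current split item and the set of tight penalty constraints, and examines three ways in which a segment can end.

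In this note we prove the theorem without computing a slope or following a split item. We write the value as a non-negative combination of $n$ functions defined by a one-line recursion, and each step of the recursion creates at most two breakpoints. The argument uses neither LP duality nor any theory of parametric programming. It covers ties, zero data and all $\Pi\ge0$. Independently of this proof, we show that the bound is tight and we solve the relaxation in linear time.

The tools are classical. The greedy solution of the continuous knapsack problem is Dantzig's \cite{Dan}, and the summation by parts is the usual justification of Edmonds' greedy algorithm for polymatroids \cite{Edm}. The closest use of this idea that we know is by Shioura, Shakhlevich and Strusevich \cite{SSS}, who obtain the breakpoints of efficient frontiers in scheduling from parametric rank functions. The two kinds of breakpoints that we count correspond to those counted in \cite{DPS}. Our algorithm follows the prune-and-search method of Megiddo \cite{Meg} and Dyer \cite{Dyer}, and the idea of searching over penalties and efficiencies together is already present in \cite{DPS}.

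Section~\ref{sec:not} fixes the notation. Section~\ref{sec:lp} contains the new proof, the tight instances and the algorithm. For completeness, Section~\ref{sec:int} condenses the already short proofs of the two other theorems of \cite{DPS}. Section~\ref{sec:concl} closes with a remark on the method.

\section{Notation and problem formulation}\label{sec:not}

An instance consists of a capacity $c$ and $n\ge1$ items with profits $p_j$, weights $w_j$ and penalties $\pi_j$. All data are non-negative. Integrality is needed only in Section~\ref{sec:int}. The problem reads
\begin{align*}
\text{(PKP)}\qquad\text{maximize}\quad&\sum_{j=1}^n p_jx_j-\Pi\\
\text{subject to}\quad&\sum_{j=1}^n w_jx_j\le c,\\
&\pi_jx_j\le\Pi,\quad x_j\in\{0,1\}\qquad(j=1,\dots,n).
\end{align*}
Its optimal value is $z^*$. The relaxation $PKP^{LP}$ allows $x_j\in[0,1]$. For fixed $\Pi\ge0$, the largest admissible value of $x_j$ is then
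\[
u_j(\Pi):=\min\{1,\Pi/\pi_j\},\qquad\text{with } u_j:=1\text{ if }\pi_j=0,
\]
and the optimal value is
\[
z^{LP}(\Pi):=\max\Big\{\sum_j p_jx_j\;:\;\sum_j w_jx_j\le c,\ \ 0\le x_j\le u_j(\Pi)\ \text{for all } j\Big\}-\Pi .
\]
An item with $w_j>0$ has \emph{efficiency} $e_j:=p_j/w_j$. We use ``linear'' for ``affine''. A \emph{breakpoint} of a continuous piecewise linear function on $[0,\infty)$ is a point $\Pi>0$ where its slope changes.

\section{Structural and algorithmic insights}\label{sec:lp}

\subsection{The shape of the linear relaxation}

\begin{theorem}[{\cite[Theorem~1]{DPS}}]\label{th:main}
On $[0,\infty)$, the function $z^{LP}(\Pi)$ is concave and piecewise linear, and it has at most $2n$ segments.
\end{theorem}

\begin{proof}
Suppose first that all weights are positive. Number the items so that $e_1\ge\dots\ge e_n\ge e_{n+1}:=0$, and define functions of $\Pi$ by
\begin{equation}\label{eq:rec}
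f_0:=0,\qquad f_k:=\min\{c,\ f_{k-1}+w_ku_k\}\qquad(k=1,\dots,n).
\end{equation}
Fix $\Pi$. For a feasible $x$, the partial weights $y_k:=\sum_{j\le k}w_jx_j$ satisfy $y_k\le f_k$ by induction on $k$. The choice $x_k=(f_k-f_{k-1})/w_k$ is feasible and gives $y_k=f_k$ for all $k$. Since $\sum_jp_jx_j=\sum_k(e_k-e_{k+1})y_k$ and the coefficients $e_k-e_{k+1}$ are non-negative,
\begin{equation}\label{eq:formula}
z^{LP}(\Pi)=\sum_{k=1}^n(e_k-e_{k+1})\,f_k(\Pi)-\Pi .
\end{equation}

Sums and minima of non-decreasing concave piecewise linear functions are again of this kind. Hence so is every $f_k$, and $z^{LP}$ is concave and piecewise linear by \eqref{eq:formula}. The function $f_1$ is the minimum of a constant and a linear function, so it has at most one breakpoint. Each later step of \eqref{eq:rec} creates at most two new ones: $\pi_k$, and the point where the non-decreasing function $f_{k-1}+w_ku_k$ first reaches $c$. Altogether there are at most $2n-1$ breakpoints, and thus at most $2n$ segments.

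Finally, an item of weight zero just adds to $z^{LP}$ the concave piecewise linear term $p_ju_j$, which has at most one breakpoint. So the bound $2n-1$ persists.
\end{proof}

Formula \eqref{eq:formula} also makes it easy to find extremal instances.

\begin{prop}\label{pr:tight}
For every $n\ge1$ there is an instance with positive integer data and all $w_j\le c$ for which $z^{LP}(\Pi)$ has exactly $2n$ segments on $[0,\infty)$.
\end{prop}

\begin{proof}
Take $c=w_1=n+1$ and $p_1=\pi_1=n(n+1)$. For $j=2,\dots,n$ take $w_j=1$, $p_j=n+1-j$ and $\pi_j=j$. Then $e_k=n+1-k$, so $z^{LP}=f_1+\dots+f_n-\Pi$. Breakpoints of concave summands cannot cancel.

For $n\le\Pi\le\pi_1$ we have $f_k(\Pi)=\min\{n+1,\ \Pi/n+k-1\}$, and $f_k$ is constant beyond $\pi_1$. Thus $f_k$ has a breakpoint at $n(n+2-k)\ge2n$. Moreover $f_n(n)=n<c$, so $f_n$ has breakpoints at $2,\dots,n$. These are $2n-1$ distinct points.
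\end{proof}

\subsection{Solving the relaxation in linear time}

Running times count arithmetic operations and comparisons. We use two published results.
\begin{itemize}
\item The element of any given rank among $m$ elements can be found in $O(m)$ time \cite{BFPRT}.
\item In a continuous knapsack problem with $m$ unsorted items, the split item, and with it the greedy optimal solution, can be found in $O(m)$ time \cite{BZ}. The split item is the first item, in order of non-increasing efficiency, at which the cumulated weight reaches the capacity.
\end{itemize}

\begin{prop}\label{pr:linear}
An optimal solution of $PKP^{LP}$ can be computed in $O(n)$ time.
\end{prop}

\begin{proof}
We may assume $c>0$, since for $c=0$ we can delete the items of positive weight and set $c=1$. The \emph{efficiency order} lists the items of weight zero first and then the others by non-increasing efficiency, with ties broken by index. We never sort the items.

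We maintain an interval $[a,b]$ with $a<b$, a set $A$ of $m$ items and two linear functions $P$ and $Q$, such that:
\begin{enumerate}
\item[(i)] $[a,b]$ contains a maximizer of $z^{LP}$;
\item[(ii)] $Q$ is non-decreasing, and $Q<c$ on $[a,b)$;
\item[(iii)] for all $\Pi\in[a,b)$,
\[
z^{LP}(\Pi)=P(\Pi)+\max\Big\{\sum_{j\in A}p_jx_j:\ Q(\Pi)+\sum_{j\in A}w_jx_j\le c,\ 0\le x_j\le u_j(\Pi)\Big\}.
\]
\end{enumerate}
Initially $A$ contains all items, $[a,b]=[0,1+\max_j\pi_j]$, $P(\Pi)=-\Pi$ and $Q=0$. Property (i) holds because $z^{LP}$ decreases beyond the largest penalty.

Label the items of $A$ as $1,\dots,m$ in efficiency order, and put $W_k:=Q+\sum_{j\le k}w_ju_j$ for $k=0,\dots,m$. Let $t_k$ be the first point of $[a,b]$ at which $W_k\ge c$, with $t_k:=b$ if there is none. Then $b=t_0\ge t_1\ge\dots\ge t_m$.

For $\Pi\in[a,b)$, the split item $s$ in (iii) is the first index with $W_s(\Pi)\ge c$, or equivalently with $t_s\le\Pi$. By (ii), $s\ge1$ and $w_s>0$. If there is no such index, we put $s:=m+1$ and $e_s:=0$. The greedy solution has $x_j=u_j(\Pi)$ for $j<s$ and $x_j=0$ for $j>s$, so that
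\begin{equation}\label{eq:greedy}
z^{LP}(\Pi)=P(\Pi)+\sum_{j<s}p_ju_j(\Pi)+e_s\big(c-W_{s-1}(\Pi)\big).
\end{equation}
We need two operations, each of which takes $O(m)$ time.

\medskip
\emph{Testing a point $t\in(a,b)$.} Find $s$ for $\Pi=t$. Since $s$ does not change immediately to the right of $t$, formula \eqref{eq:greedy} gives the right slope of $z^{LP}$ at $t$. By concavity, we can keep only the part of the search interval to the right of $t$ if this slope is positive, and only the part to the left otherwise. In both cases $t$ itself is kept.

\medskip
\emph{Computing one value $t_k$.} This is a standard breakpoint search, as in \cite{Bru}. If $W_k(a)\ge c$ or $W_k(b)<c$, the answer is $a$ or $b$, respectively. Otherwise maintain an interval $[l,r]$, initially $[a,b]$, with $W_k(l)<c\le W_k(r)$. Merge $Q$ and all terms of $W_k$ with $\pi_j\notin(l,r)$ into one linear function. Evaluate $W_k$ at the median penalty of the remaining terms, and move $l$ or $r$ to that point. Each step takes time linear in the number of remaining terms and at least halves this number. When no term remains, $t_k$ is the root of a linear equation.

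\medskip
\emph{One round, for $m\ge6$.} By selection, cut $A$ into four non-empty consecutive blocks of at most $\lceil m/4\rceil$ items in efficiency order. Let $k_1<k_2<k_3$ be the last items of the first three blocks, and put $k_0:=0$. Cut $A$ in the same way in order of penalties. We take six test points: $t_{k_1},t_{k_2},t_{k_3}$, and the penalties of the last items of the first three penalty blocks. Test them in turn, skipping any that is not interior to the current search interval. We obtain an interval $[a',b']\subseteq[a,b]$ with $a'<b'$ that satisfies (i) and has no test point in its interior.

Let $i\in\{1,2,3\}$ be the first index with $t_{k_i}\le a'$, and let $i:=4$ if there is none. Then $t_{k_{i-1}}\ge b'$. Hence, throughout $[a',b')$, the greedy solution has $x_j=u_j$ in the efficiency blocks before block $i$, and $x_j=0$ in those after it. Delete the later blocks from $A$. For each item $j$ of an earlier block with $\pi_j\notin(a',b')$, the function $u_j$ is linear on $[a',b']$. Delete such an item as well, adding $p_ju_j$ to $P$ and $w_ju_j$ to $Q$.

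Property (iii) holds on $[a',b')$, because we have only fixed variables to their values in an optimal solution. Property (ii) holds because the new $Q$ is non-decreasing and is at most $W_{k_{i-1}}$, which is less than $c$ on $[a',b')$.

Every surviving item lies in efficiency block $i$ or has its penalty in $(a',b')$. The items of the second kind all lie in one penalty block, since $(a',b')$ contains no test point. So at most $2\lceil m/4\rceil\le(m+3)/2\le3m/4$ items survive. A round takes $O(m)$ time, and therefore all rounds together take $O(n)$ time.

\medskip
\emph{Termination, for $m\le5$.} Consider the at most $12$ points among $a$, $b$ and $t_j,\pi_j$ $(j\in A)$ that lie in $[a,b]$. By \eqref{eq:greedy} and continuity, $z^{LP}$ is linear between consecutive ones, so one of them is a maximizer. For each of them, solve the continuous knapsack problem on the original items in $O(n)$ time, and return the best solution.
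\end{proof}

\section{Dynamic programming and approximation}\label{sec:int}

The two other theorems of \cite{DPS} concern the 0--1 problem with integer data. We restate their arguments through one identity and claim no new idea here.

\begin{theorem}[\cite{DPS}]
PKP with non-negative integer data can be solved in $O(nc+n\log n)$ time. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm approximates it within a bounded ratio.
\end{theorem}

\begin{proof}
Sort the items by non-decreasing penalty, and let $K_j$ be the optimal value of KP on the first $j$ items. A packing whose last item is $j$ is worth at most $K_j-\pi_j$, and a packing with profit $K_j$ from the first $j$ items is worth at least this much. Including the empty packing, we get
\[
z^*=\max\{0,\ K_1-\pi_1,\ \dots,\ K_n-\pi_n\}.
\]
One run of the standard dynamic program for KP gives all the $K_j$, which proves the time bound.

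Now let all penalties equal $T-1$ for an integer $T\ge1$. Then $z^*>0$ if and only if $K_n\ge T$, and deciding the latter is $\mathcal{NP}$-complete \cite{KPP}. An algorithm with a bounded ratio would decide it, since it returns a positive value exactly when $z^*>0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The structure theorem for the relaxation of PKP follows from the recursion \eqref{eq:rec} and the formula \eqref{eq:formula}. These rest on the fact that the efficiency order of the items does not depend on $\Pi$: only the upper bounds $u_j$ do. The same fact orders the points $t_k$ in advance, which is what allows the search in Proposition~\ref{pr:linear} to run in linear time. We have not implemented that algorithm and make no claim about its speed in practice.

\end{document}
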